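\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}
\newcommand{\inte}{\operatorname{int}}

\begin{document}

\title{The cost of a sharp error estimate for the\\ RD rational Arnoldi method}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We ask how many steps of the Restricted-Denominator (RD) rational Arnoldi
method are needed to bound the error of its $m$-th approximation to
$\varphi_k(hL)v$ from both sides, using only the Arnoldi data, uniformly over
all $L$ with numerical range in a sector of semiangle $\theta<\pi/2$. For
$k=0$ we assume that the norm of the approximation is bounded away from zero.
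Let $\tau$ be the scaled pole and let $m\to\infty$. If $\tau/m\to c\in(0,2)$,
then with a small fixed fraction of $m$ extra steps the worst-case
overestimation of every guaranteed bound is infinite for $\theta>0$, and at
least exponential in $m$ for symmetric $L$. With $O(m)$ extra steps the
difference of two iterates gives the error to relative accuracy $2^{-m}$. If
$\tau/m\to0$ and $\theta>0$, the least number of steps that allows a finite
overestimation factor is asymptotic to $\frac{\tan\theta}{\pi}m\log(m/\tau)$.
For symmetric $L$ it is at most $m+1$.
\end{abstract}

\section{Introduction}

Exponential integrators for stiff systems with a sectorial linear part $L$
spend most of their time computing vectors $\varphi_k(hL)v$, where $h$ is the
time step and
\[
\varphi_k(\lambda)=\frac1{\lambda^k}\Big(e^\lambda-\sum_{j=0}^{k-1}
\frac{\lambda^j}{j!}\Big),\qquad k\ge0 .
\]
The RD rational Arnoldi method \cite{EH,MN} approximates them in the Krylov
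subspaces of $(I-\delta L)^{-1}$. It needs one factorization, and it admits
error bounds that do not deteriorate when the mesh is refined. Its parameter
is $\tau=h/\delta$.

Novati \cite{Nov} raised the problem of equipping this method with an error
estimator that is both robust and sharp when $L$ is not symmetric and only
the semiangle $\theta$ of a sector containing its numerical range is known.
The symmetric case had been studied by Moret \cite{Mor}. For $\theta<\pi/3$,
the paper \cite{Nov} gives guaranteed a-posteriori bounds and recommends
values of $\tau$ between $(m+2k)/(2\cos\theta)$ and $(m+k)/\cos\theta$ for
$m$ iterations. It also tests the generalized residual of \cite{HLS}, which
is found to be accurate except in the first iterations.

The a-priori theory has since been sharpened. For the exponential, with
$\tau/m$ fixed below an explicit threshold, Xue and Zhang \cite{XZ}
determined the order of the best error on a sector, extending Andersson's
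result for the half-line \cite{And}. Their optimal ratio $\tau/m$ lies in
$[1/\sqrt2,1)$. Such results do not measure the error of an individual
computation. A-posteriori upper bounds can be found in \cite{JAK,JL} for
polynomial methods and in \cite{Sim} for rational ones. Two-sided bounds that
use a few extra steps are known for Stieltjes functions of Hermitian positive
definite matrices \cite{FS}. Otherwise it is common to compare the current
iterate with a later one (see \cite{EH} and \cite[Section 5.2]{Survey}). This
is justified if the later error is much smaller than the current one, a
hypothesis known in the finite element literature as saturation \cite{BW}. We
know of no earlier result that says how long the delay must be for the RD
method, either for this estimator or for the best possible one.

Here we consider all estimators that can be computed from the data of
$N\ge m$ Arnoldi steps, and we ask how closely they can follow the error of
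the $m$-th iterate. We work in exact arithmetic with $m$ large, and for $k=0$
we assume that the norm of this iterate exceeds a fixed positive number.

Suppose first that $\tau/m\to c\in(0,2)$, which covers all the choices of
$\tau$ mentioned above. We show that a sharp estimate needs a delay $N-m$ of
exact order $m$. For every $\theta>0$ there are real problems on which the
iterates stand still and the generalized residual vanishes for a number of
steps proportional to $m$, while the data do not reveal whether the error is
zero. For symmetric problems a delay of this size still leaves an
exponentially large uncertainty. Hence no refinement of the bounds of
\cite{Nov} based on the same data is uniformly sharp. In the other direction,
we prove that saturation holds after $O(m)$ steps, uniformly in $L$ and $v$,
for every $\theta<\pi/2$.

If $\tau/m\to0$, as happens when the iteration is continued with a fixed
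pole, the gap between symmetric and nonsymmetric problems is wider. Let us
allow the estimate to miss the error by a factor that depends on $m$ and
$\tau$, but not on $L$ and $v$. Then $m+1$ steps suffice in the symmetric
case, whereas for $\theta>0$ the necessary and sufficient number is
\[
(1+o(1))\,\frac{\tan\theta}{\pi}\,m\log\frac m\tau .
\]

Our examples are Hessenberg matrices with prescribed Ritz values, a device
familiar from the study of GMRES and of the Arnoldi process \cite{DM,GPS}. In
the present setting the sector condition limits what can be prescribed, and
the work consists in finding this limit.

Section 2 fixes the notation and defines the quantities to be studied.
Section 3 contains three scalar lemmas. The saturation theorem is proved in
Section 4 and the corresponding lower bounds in Section 5. Section 6 treats
small values of $\tau$.

\section{The method and its error estimators}

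We write $\|\cdot\|$ for the Euclidean norm, $F(\cdot)$ for the numerical
range and $\Pi_j$ for the complex polynomials of degree at most $j$. Fix
$k\ge0$, $0\le\theta<\pi/2$ and $0<\gamma<1$, and let
$S_\theta=\{\lambda:|\arg(-\lambda)|\le\theta\}\cup\{0\}$. Given
$L\in\mathbb R^{M\times M}$ and a unit vector $v\in\mathbb R^M$, put
\[
Z=(I-\delta L)^{-1},\qquad f(z)=\varphi_k\big(\tau(1-1/z)\big),\qquad
y=\varphi_k(hL)v=f(Z)v .
\]
The Arnoldi process started at $v_1=v$ gives
\[
ZV_N=V_NH_N+h_{N+1,N}v_{N+1}e_N^T .
\]
We call $V_N$, $H_N$, $h_{N+1,N}$ and $v_{N+1}$ the \emph{data of $N$ steps}.
The iterates, their errors and the generalized residuals are
\[
y_j=V_jf(H_j)e_1,\qquad E_j=y-y_j,\qquad
R_j=h_{j+1,j}\big(e_j^Tf(H_j)e_1\big)v_{j+1}.
\]
After a breakdown we set $y_j=y$. We recall (see \cite{Saad} and
\cite[Section 3]{Nov}) that $V_jP(H_j)e_1=P(Z)v$ for $P\in\Pi_{j-1}$. Thus
$y_j=p(Z)v$, where $p\in\Pi_{j-1}$ is the Hermite interpolant of $f$ at the
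eigenvalues $\zeta_1,\dots,\zeta_j$ of $H_j$, and
\begin{equation}\label{err}
E_j=\Big(\prod_{i=1}^jh_{i+1,i}\Big)\,g(Z)v_{j+1},\qquad
g(z)=f[\zeta_1,\dots,\zeta_j,z].
\end{equation}
Square brackets denote divided differences.

Given $m$ and $\tau$, we call a pair $(L,v)$ of any dimension
\emph{admissible} if
\begin{itemize}
\item $F(L)\subset\inte S_\theta$ when $\theta>0$, and $L$ is symmetric
negative definite when $\theta=0$;
\item $\|y_m\|\ge\gamma$ when $k=0$.
\end{itemize}
The second condition can be checked during the computation. Remark
\ref{rem:k0} explains why it is there. Let $\kappa(m,N)\in[1,\infty]$, for
$N\ge m$, be the infimum of the numbers $\kappa\ge1$ for which some function
$\eta$ of the data of $N$ steps satisfies
\[
\|E_m\|\le\eta\le\kappa\|E_m\|\qquad\text{for all admissible pairs.}
\]
The function $\eta$ may depend on $m,k,\theta,\gamma,\tau$. Clearly
$\kappa(m,N)$ is nonincreasing in $N$. We set
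\[
N^*(m)=\inf\{N\ge m:\kappa(m,N)<\infty\}.
\]
If two admissible pairs share the data of $N$ steps and have errors $E_m$ and
$E_m'\ne0$, then
\begin{equation}\label{two}
\kappa(m,N)\ge\|E_m'\|/\|E_m\| .
\end{equation}
In all our examples $Z$ is upper Hessenberg of order $N+1$ with positive
subdiagonal, $L=(I-Z^{-1})/\delta$ and $v=e_1$. Then $v_j=e_j$, and the data
of $N$ steps do not involve the last column of $Z$.

Let $G$ be the closure of $\{(1-\lambda)^{-1}:\lambda\in S_\theta\}$. It is a
convex lens with vertices $0$ and $1$, equal to $[0,1]$ when $\theta=0$. It
lies in the disk $|z-1/2|\le1/2$ and in the sector $|\arg z|\le\theta$. For
$\theta>0$ we have $F(H_j)\subseteq F(Z)\subset\inte G$ by
\cite[Proposition 1]{Nov}. The Crouzeix--Palencia theorem \cite{CP} states
that $\|\phi(A)\|\le K\max_{F(A)}|\phi|$, with $K=1+\sqrt2$, for $\phi$
analytic near $F(A)$. Applying it to a quotient, we get for functions
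$\phi_1,\phi_2$ analytic in $\Re z>0$ and any vector $x$
\begin{equation}\label{comp}
|\phi_1|\le|\phi_2|\text{ on }G\setminus\{0\}\quad\Longrightarrow\quad
\|\phi_1(A)x\|\le K\|\phi_2(A)x\|,\qquad A=Z,\ H_j .
\end{equation}
For $\theta=0$ this follows from the spectral theorem.

As in \cite[Section 3]{Nov}, we reduce $f$ to the function
\[
u(z)=z^ke^{\tau(1-1/z)} .
\]
Put $n=m+k-1$. For $p\in\Pi_{m-1}$ we have
\begin{equation}\label{w}
w(z):=\tau^k(z-1)^k\big(f(z)-p(z)\big)=u(z)-r(z),
\end{equation}
where
\[
r(z)=\sum_{j=0}^{k-1}\frac{\tau^j(z-1)^jz^{k-j}}{j!}+\tau^k(z-1)^kp(z)\in\Pi_n .
\]
Conversely, every $r\in\Pi_n$ for which $u-r$ vanishes to order at least $k$
at $1$ arises in this way. In the variable $x=1/z$ we use
\begin{equation}\label{wt}
\tilde w(x):=x^nw(1/x)=\tilde u(x)-\tilde r(x),\quad
\tilde u(x)=x^{m-1}e^{\tau(1-x)},\quad \tilde r(x)=x^nr(1/x).
\end{equation}
Let $\gamma_0=\gamma/K$ and
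\[
\mathcal P=\{p\in\Pi_{m-1}:\max\nolimits_G|r|\ge\gamma_0\}.
\]
The polynomial defining $y_m$ belongs to $\mathcal P$ for every admissible
pair. Indeed, $r(1)=1$ if $k\ge1$, while for $k=0$ we have $r=p$ and
$\gamma\le\|p(Z)v\|\le K\max_G|p|$.

\section{Auxiliary results}

The singularity of $u$ is a vertex of $G$. The first two lemmas deal with its
neighborhood.

\begin{lemma}\label{decay}
Let $0\le\theta'<\pi/2$, $0<\varepsilon<1$ and
$B=2/(\varepsilon\cos^2\theta')$. If $0<|z|\le2$, $|\arg z|\le\theta'$ and
$x=\Re(1/z)$, then
\[
|u^{(j)}(z)|/j!\le4^k(Bx)^je^{\tau-(1-\varepsilon)\tau x},\qquad j\ge0 .
\]
\end{lemma}

\begin{proof}
We have $x\ge\cos\theta'/|z|$. On the circle
$|t-z|=\frac12\varepsilon|z|\cos\theta'$, whose radius is at least $1/(Bx)$,
we have $|t|\le4$ and $|1/t-1/z|\le\varepsilon x$. Cauchy's estimate gives
the result.
\end{proof}

Consequently all derivatives of $u$ and $f$ extend continuously to $G$, and
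those of $u$ vanish at $0$. By the Hermite--Genocchi formula, divided
differences of these functions are continuous in the nodes, and one of order
$j$ is bounded by the maximum modulus of the $j$-th derivative on the convex
hull of the nodes, divided by $j!$. Zeros in $G$ are always counted with
multiplicity. The multiplicity of $0$ as a zero of $f-p$, or of $w$, is its
multiplicity as a zero of $r$.

For $x_*\ge1$ let $G(x_*)=\{z\in G:\Re(1/z)\ge x_*\}\cup\{0\}$. This set is
convex, being the intersection of $G$ with a disk.

\begin{lemma}\label{origin}
Assume that
\begin{equation}\label{small}
|u^{(j)}|/j!\le\gamma_0/(2n+2)\quad\text{on }G(x_*),\qquad 0\le j\le n .
\end{equation}
Then, for $p\in\mathcal P$ and $\zeta_0,\dots,\zeta_n\in G(x_*)$,
\[
\max_{0\le j\le n}|w[\zeta_0,\dots,\zeta_j]|\ge\gamma_0/(2n+2).
\]
In particular $w$ has at most $n$ zeros in $G(x_*)$.
\end{lemma}

\begin{proof}
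Since $G$ has diameter $1$, Newton's formula gives
$\gamma_0\le\sum_{j=0}^n|r[\zeta_0,\dots,\zeta_j]|$. One term is at least
$\gamma_0/(n+1)$, and the corresponding divided difference of $u$ has modulus
at most $\gamma_0/(2n+2)$.
\end{proof}

The third lemma bounds a function from below by a polynomial. Its proof is
the classical argument with weighted Fekete points (cf.\ \cite{ST}). For a
finite set $S\subset G$ define
\[
\Delta(\phi,S)=\sum_{\zeta\in S}
\frac{|\phi(\zeta)|}{\prod_{\zeta'\in S\setminus\{\zeta\}}|\zeta-\zeta'|}.
\]
Since $G$ has diameter $1$,
\begin{equation}\label{mono}
|\phi[S']|\le\Delta(\phi,S')\le\Delta(\phi,S)\qquad
\text{for }\emptyset\ne S'\subseteq S .
\end{equation}

\begin{lemma}\label{fekete}
Let $\phi$ be continuous on $G$, and assume that
$\Delta(\phi,S)\ge\Delta_0>0$ for every set $S\subset G$ of $d+1$ points.
Then there is a monic polynomial $Q$ of degree $d$, with all zeros in $G$,
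such that $|Q|\le(d+1)|\phi|/\Delta_0$ on $G$.
\end{lemma}

\begin{proof}
Let $W=|\phi|+\varepsilon$ with $\varepsilon>0$, and let
$\zeta_0,\dots,\zeta_d\in G$ maximize
$\prod_{i<j}|\zeta_i-\zeta_j|/\prod_jW(\zeta_j)$. These points are distinct.
Put $Q_j(z)=\prod_{i\ne j}(z-\zeta_i)$. By maximality, $|Q_j|/W$ attains its
maximum on $G$ at $\zeta_j$. By hypothesis,
$W(\zeta_j)/|Q_j(\zeta_j)|\ge\Delta_0/(d+1)$ for some $j$, and so
$|Q_j|\le(d+1)W/\Delta_0$. Let $\varepsilon\to0$ along a sequence for which
the zeros of these polynomials converge.
\end{proof}

\section{An asymptotically exact error estimate}

A uniform approximation of $f$ does not allow us to compare $E_N$ with $E_m$,
because $E_m$ may be arbitrarily small. We need an approximation whose error
is small relative to $f-p$ at every point of $G$.

\begin{proposition}\label{rel}
Let $0<c_1\le c_2$. There are $C$ and $m_0$, depending only on
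$k,\theta,\gamma,c_1,c_2$, with the following property. If $m\ge m_0$,
$c_1m\le\tau\le c_2m$ and $p\in\mathcal P$, then some polynomial $P$ of degree
less than $Cm$ satisfies
\[
|f-P|\le e^{-m}|f-p|\qquad\text{on }G .
\]
\end{proposition}

\begin{proof}
All constants depend only on the listed parameters, and $m$ is large.

\emph{Step 1: a polynomial minorant of $|w|$.} By Lemma \ref{decay} with
$\varepsilon=1/2$, condition \eqref{small} holds for a large constant $x_*$.
Put $b=x_*/\cos\theta$, so that $|1/z|\le b$ on $G\setminus G(x_*)$. Choose
$\nu=\lceil C_1m\rceil>n$, with $C_1$ so large that
\begin{equation}\label{nu}
2^{1-\nu}(5b)^me^{\tau(1+5b)}\le1/2 .
\end{equation}
Let $S\subset G$ have $n+\nu$ points. If $n+1$ of them lie in $G(x_*)$, then
$\Delta(w,S)\ge\gamma_0/(2n+2)$ by Lemma \ref{origin} and \eqref{mono}.

Otherwise $S$ contains points $\zeta_1,\dots,\zeta_\nu$ outside $G(x_*)$. Put
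$x_j=1/\zeta_j$, and let $\tilde I\in\Pi_{\nu-1}$ interpolate $\tilde w$ at
these points. We have $|x_j|\le b$ and $|x_i-x_j|\ge|\zeta_i-\zeta_j|$. Hence
Lagrange's formula gives
\[
|\tilde I(x)|\le b^n(2b)^\nu\Delta(w,S),\qquad |x|\le b .
\]
Since $\nu>n$,
\[
\tilde w(x)-\tilde I(x)=\tilde u[x_1,\dots,x_\nu,x]\prod_j(x-x_j).
\]
Writing the divided difference as a Cauchy integral over $|t|=5b$, we see
that for $|x|\le b$ the modulus of this remainder is at most the left side of
\eqref{nu}. On the other hand, the coefficient of $x^{n+1}$ in $\tilde w$ has
modulus $e^\tau\tau^{k+1}/(k+1)!\ge1$, so that $\max_{|x|=1}|\tilde w|\ge1$.
Therefore $\Delta(w,S)\ge\frac12b^{-n}(2b)^{-\nu}$.

Lemma \ref{fekete} now gives a monic $Q$ of degree $d=n+\nu-1=O(m)$, with
zeros in $G$, such that
\begin{equation}\label{minor}
|Q|\le e^{C_2m}|w|\qquad\text{on }G .
\end{equation}

\emph{Step 2: approximation of $\psi=u^{(d)}/d!$.} Put $A=C_2+1$. We
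construct a polynomial $\psi_0$ of degree $O(m)$ with
$|\psi-\psi_0|\le e^{-Am}$ on $G$. Fix $\theta'\in(\theta,\pi/2)$ and let
$\Gamma$ be the boundary of $\{|t|\le2,\ |\arg t|\le\theta'\}$. Since
$(Bx)^de^{-\tau x/4}\le(4Bd/(e\tau))^d$, Lemma \ref{decay} with
$\varepsilon=1/2$ gives
\[
|\psi(t)|\le e^{C_3m-c_3m/|t|},\qquad t\in\Gamma\setminus\{0\},
\]
with $c_3>0$. Moreover $\operatorname{dist}(t,G)\ge c_4|t|$ on $\Gamma$, with
$c_4>0$. In Cauchy's formula
\[
\psi(z)=\frac1{2\pi i}\int_\Gamma\frac{\psi(t)}{t-z}\,dt,\qquad
z\in G\setminus\{0\},
\]
the part $|t|\le\rho$ contributes $O(e^{C_3m-c_3m/\rho})$. We fix $\rho>0$,
independently of $m$, so that this is at most $\frac12e^{-Am}$.

For the remaining $t$, let $t_0$ be the point of $G$ nearest to $t$, and put
$d_0=c_4\rho$ and $\alpha=d_0|t-t_0|/(9(t-t_0))$. For $z\in G$, convexity
gives $\Re(\alpha(t-z))\ge d_0^2/9$, and $|t-z|\le3$. Hence
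$|1-\alpha(t-z)|^2\le1-d_0^2/9$, and the series
\[
\frac1{t-z}=\alpha\sum_{j\ge0}\big(1-\alpha(t-z)\big)^j
\]
converges at a fixed geometric rate. Truncating it after $O(m)$ terms and
integrating, we obtain $\psi_0$. The estimate extends to $z=0$ by continuity.

\emph{Step 3: conclusion.} Take a polynomial whose $d$-th derivative is
$d!\,\psi_0$, and add an element of $\Pi_{d-1}$ so that the sum $u_0$
interpolates $u$ at the zeros of $Q$. By the Hermite--Genocchi formula and
\eqref{minor},
\[
|u-u_0|\le e^{-Am}|Q|\le e^{-m}|w|\qquad\text{on }G .
\]
In particular $u-u_0$ vanishes to order at least $k$ at $1$. So
$u-u_0=\tau^k(z-1)^k(f-P)$ for a polynomial $P$ of degree $O(m)$, and the
result follows from \eqref{w}.
\end{proof}

\begin{theorem}\label{sat}
Let $0\le\theta<\pi/2$ and $0<c_1\le c_2$. There are $C$ and $m_0$, depending
only on $k,\theta,\gamma,c_1,c_2$, such that for $m\ge m_0$,
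$c_1m\le\tau\le c_2m$ and $N\ge Cm$, every admissible pair satisfies
$\|E_N\|\le2^{-m}\|E_m\|$. Consequently
\[
(1-2^{-m})\|E_m\|\le\|y_N-y_m\|\le(1+2^{-m})\|E_m\|
\]
and $\kappa(m,N)\le(1+2^{-m})/(1-2^{-m})$.
\end{theorem}

\begin{proof}
We may assume that no breakdown occurs. Let $p$ be the polynomial defining
$y_m$, and take $P$ and $C\ge1$ from Proposition \ref{rel}. On $G$ we have
\[
|f-P|\le2e^{-m}|P-p|,\qquad |P-p|\le2|f-p| .
\]
Since $P,p\in\Pi_{N-1}$,
\[
E_N=(f-P)(Z)v-V_N(f-P)(H_N)e_1
\]
and $\|(P-p)(H_N)e_1\|=\|(P-p)(Z)v\|$. By \eqref{comp},
\[
\|E_N\|\le4Ke^{-m}\|(P-p)(Z)v\|\le8K^2e^{-m}\|E_m\| .
\]
For large $m$ the last factor is below $2^{-m}$. The other assertions follow
from $y_N-y_m=E_m-E_N$.
\end{proof}

\section{Lower bounds and the generalized residual}

We now show that the delay in Theorem \ref{sat} has the right order.
Throughout this section $m\to\infty$ and $\tau/m\to c\in(0,2)$. When the Ritz
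values cluster at a point $\beta$, the function $g$ of \eqref{err} is
governed by
\[
\Phi(z)=e^{c(1-1/z)}\,\frac{1-\beta}{z-\beta}.
\]
We choose $\beta$ so that $\Phi$ has a local maximum in $(\beta,1)$. An
eigenvalue placed there can dominate the error long before the Arnoldi
process detects it.

\begin{lemma}\label{phi}
There are $0<\beta<z_1<\xi<z_2<1$, with $z_1<2\beta$, such that
\[
\Phi(z_1)<1=\Phi(\xi)=\Phi(1)<\Phi(z_2),\qquad \Phi'(\xi)>0>\Phi'(1),
\]
and $|\Phi|\le\Phi(z_1)$ on the circle
$\mathcal C=\{t:|t-\beta|=z_1-\beta\}$.
\end{lemma}

\begin{proof}
For $c/2<z_2<\min(c,1)$ put $z_1=c-z_2$ and $\beta=z_1z_2/c$. Then
$\beta<z_1<2\beta$ and
\[
\frac{\Phi'(z)}{\Phi(z)}=-\frac{(z-z_1)(z-z_2)}{z^2(z-\beta)} .
\]
Thus $\Phi$ increases on $[z_1,z_2]$ and decreases on $[z_2,1]$. Let $z_2$
tend to $\min(c,1)$. If $c>1$, the limit function increases strictly on
$[c-1,1]$, so $\Phi(z_1)$ has a limit less than $1$. If $c\le1$, then
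$z_1\to0$ and $\Phi(z_1)=c(1-\beta)z_1^{-2}e^{c-c/z_1}\to0$. In both cases we
can fix $z_2$ with $\Phi(z_1)<1$, and then $\xi$ exists. Finally,
$\mathcal C$ lies in the right half-plane, and the minimum of $\Re(1/t)$ on
it is attained at $t=z_1$.
\end{proof}

Call real nodes $\zeta_1,\dots,\zeta_m$ \emph{$\sigma$-clustered} if
$|\zeta_j-\beta|\le\sigma$ for all $j$, with one exception: for $k=0$ we
require instead that $1-2m^{-2}\le\zeta_1<1$. The exceptional node will
ensure that $\|y_m\|\ge\gamma$. Let $\omega(t)$ be the product of the factors
$t-\zeta_j$ over the nonexceptional nodes, and put
\[
\hat g(z)=\tau^k\omega(1)\,f[\zeta_1,\dots,\zeta_m,z],\qquad \ell=\max(k,1).
\]

\begin{lemma}\label{g}
There are $\sigma,c_0,C>0$ such that for large $m$ and all $\sigma$-clustered
nodes
\begin{enumerate}
\item[(i)] $|\hat g(z)|\le Cm^\ell$ if $|z-\beta|\le\sigma$ or
$|z-1|\le2m^{-2}$;
\item[(ii)] $|\hat g(z)|\ge e^{c_0m}$ if $|z-z_2|\le\sigma$.
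\end{enumerate}
Moreover, for every sufficiently small closed disk $D$ centered at $\xi$
there are $d_1,C'>0$ such that, for large $m$ and $0$-clustered nodes,
\begin{enumerate}
\item[(iii)] $\hat g$ has distinct zeros $\xi_j\in D$, $|j|\le d_1m$, with
$\xi_{-j}=\overline{\xi_j}$ and $|\xi_j-\xi_0|\ge|j|/(C'm)$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $a=1$ if $k\ge1$ and $a=\zeta_1$ if $k=0$. Put
$U(t)=u(t)\omega(1)/\omega(t)$, and let $T\in\Pi_{\ell-1}$ be the Taylor
polynomial of $U$ at $a$. By \eqref{w}, $\tau^kf[\zeta_1,\dots,\zeta_m,z]$ is
the divided difference of $u$ at the same nodes together with $k$ copies of
$1$. Hence $\hat g(z)$ is the sum of the residues of
$U(t)(t-a)^{-\ell}(t-z)^{-1}$ at all its singularities other than $0$. With
\[
J(z)=\frac1{2\pi i}\int_{\mathcal C}\frac{U(t)\,dt}{(t-a)^\ell(t-z)}
\]
and $\sigma<z_1-\beta$, this reads
\begin{equation}\label{split}
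\hat g(z)=J(z)+\frac1{(z-a)^\ell}
\begin{cases}
-T(z),& z\text{ inside }\mathcal C,\\
U(z)-T(z),& z\text{ outside }\mathcal C .
\end{cases}
\end{equation}
On a fixed compact set that avoids $0$ and $\beta$ we have, for small
$\sigma$,
\[
|U(t)|=|\Phi(t)|^me^{O(\sigma m)+o(m)} .
\]
By Lemma \ref{phi} we can therefore fix $\sigma$ so that $J$ is exponentially
small at any fixed distance from $\mathcal C$, and $U$ is exponentially large
on $|z-z_2|\le\sigma$. Near $1$ we have $U'/U=O(m)$, and $U(1)=1$, so that
$U=O(1)$ on $|t-1|\le1/m$. By Cauchy's estimates, the coefficients of $T$ are
$O(m^{\ell-1})$, and $(U(z)-T(z))/(z-a)^\ell=O(m^\ell)$ for
$|z-1|\le2m^{-2}$. Now (i) and (ii) follow from \eqref{split}.

For $0$-clustered nodes, $m^{-1}\log U\to\log\Phi$ uniformly near $1$ and
near $\xi$, with the branches that are real on the real axis. Also
$U(a)\to1$. Hence $U^{(j)}(a)=(m\Phi'(1))^j(1+o(1))$ for fixed $j$, and
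uniformly near $\xi$
\[
T_1(z):=T(z)-(z-a)^\ell J(z)
=\frac{\big(m\Phi'(1)(z-1)\big)^{\ell-1}}{(\ell-1)!}\,(1+o(1)).
\]
The function $T_1$ is positive for real $z$ near $\xi$. So
$\Psi_m=m^{-1}\log(U/T_1)$ is real there, and converges uniformly to
$\log\Phi$ in a neighborhood of $D$ if $D$ is small. We may assume that
$\log\Phi$ is univalent in this neighborhood. Since $\log\Phi(\xi)=0$,
Rouch\'e's theorem gives $d_1>0$ such that, for large $m$ and $|j|\le d_1m$,
the equation $\Psi_m(z)=2\pi ij/m$ has exactly one solution $\xi_j\in D$. At
these points $U=T_1$, that is, $\hat g=0$. Uniqueness gives
$\xi_{-j}=\overline{\xi_j}$, and the uniform boundedness of $\Psi_m'$ on $D$
gives the last inequality.
\end{proof}

\begin{theorem}\label{lower}
Let $\tau/m\to c\in(0,2)$. There are $d,A>0$ such that the following holds
for all large $m$ and some $N\ge(1+d)m$.
\begin{enumerate}
\item[(a)] If $0<\theta<\pi/2$, there are two admissible pairs with the same
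data of $N$ steps for which
\[
y_m=y_{m+1}=\dots=y_N,\qquad R_{m+1}=\dots=R_N=0 .
\]
One has $E_m=0$ and the other has $\|E_m\|\ge e^{-Am}$. In particular
$\kappa(m,N)=\infty$.
\item[(b)] If $\theta=0$, then $\kappa(m,N)\ge e^{dm}$.
\end{enumerate}
\end{theorem}

\begin{proof}
(a) Take $\zeta_1=\dots=\zeta_m=\beta$, except that $\zeta_1=1-m^{-2}$ if
$k=0$. Let $p\in\Pi_{m-1}$ interpolate $f$ at these nodes. Apply Lemma
\ref{g}(iii) with a disk $D$ of small radius $\rho$, and put
$s=\lfloor d_1m\rfloor$ and $N=m+2s$. For $1\le j\le s$ the real matrix
\[
B_j=\begin{pmatrix}\xi_0&-|\xi_j-\xi_0|\\
|\xi_j-\xi_0|&2\Re\xi_j-\xi_0\end{pmatrix}
\]
has eigenvalues $\xi_{\pm j}$, and $\|B_j-\xi I\|\le5\rho$. For
$t\in\{\xi_0,z_2\}$ let $Z_t$ be obtained from
\[
\operatorname{diag}(\zeta_1,\dots,\zeta_m,B_1,\dots,B_s,t)
\]
by replacing each zero subdiagonal entry with a small $\mu>0$. If $k=0$, use
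$m^{-3}$ in place of $\mu$ in position $(2,1)$.

We check admissibility. If $k\ge1$, then $Z_t$ is within $\mu+5\rho$ of a
diagonal matrix with entries in $\{\beta,\xi,z_2\}$. So $F(I-Z_t^{-1})$ lies
within $O(\mu+\rho)$ of the interval
$[1-1/\beta,1-1/z_2]\subset\inte S_\theta$, and we fix $\mu$ and $\rho$ small
enough, independently of $m$. If $k=0$, first delete the entry $m^{-3}$. By
the same argument for the trailing block, and by convexity, the numerical
range is then inside $S_\theta$ at distance at least a constant times
$m^{-2}$ from its boundary. Restoring the entry moves it by $O(m^{-3})$. The
first component of $y_m$ is $f(\zeta_1)\to1$, so $\|y_m\|\ge\gamma$.

For $m\le j\le N$, the eigenvalues of $H_j$ are $\zeta_1,\dots,\zeta_m$, some
of the pairs $\xi_{\pm i}$, and, if $j-m$ is odd, one copy of $\xi_0$. Hence
$f(H_j)=p(H_j)$. This gives $y_j=p(Z_t)e_1=y_m$, and also $R_j=0$ for $j>m$,
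because $\deg p<j-1$.

If $t=\xi_0$, the same argument gives $f(Z_t)=p(Z_t)$ and $E_m=0$. If
$t=z_2$, then $Z_te_{N+1}=z_2e_{N+1}$, and \eqref{err} at step $N$ gives
\[
\|E_m\|=\|E_N\|=\Big(\prod_{i=1}^Nh_{i+1,i}\Big)
\frac{|\hat g(z_2)|}{\tau^k\omega(1)\prod_{j=1}^s|z_2-\xi_j|^2}.
\]
For large $m$ the quotient is at least $1$, by Lemma \ref{g}(ii). The product
is at least $m^{-3}\mu^Ns!/(C'm)^s\ge e^{-Am}$ for a suitable $A$. The last
assertion follows from \eqref{two}.

(b) Let $N=\lceil(1+d)m\rceil$, with $d$ to be chosen. Fix $\mu>0$ with
$5\mu<\min(\sigma,\beta,z_2-\beta,1-z_2)$. For $t\in\{\beta,z_2\}$ let $Z_t$
be the symmetric tridiagonal matrix of order $N+1$ with diagonal
$(\beta,\dots,\beta,t)$ and off-diagonal entries $\mu$. If $k=0$, replace the
first diagonal entry with $1-m^{-2}$ and the two entries next to it with
$m^{-3}$.

By Weyl's inequality the eigenvalues of $Z_t$, and those of $H_m$, can be
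matched with the diagonal entries to within $3\mu$. For $k=0$ the largest one
is within $m^{-3}$ of $1-m^{-2}$. So they lie in $(0,1)$, and those of $H_m$
are $\sigma$-clustered. For $k=0$ the vector $e_1$ is within $O(m^{-3})$ of a
unit eigenvector of $H_m$ for its largest eigenvalue, whence $\|y_m\|\to1$.
Both pairs are therefore admissible.

By \eqref{err}, $\|E_m\|$ equals $\|\hat g(Z_t)e_{m+1}\|$ times a positive
factor independent of $t$. Lemma \ref{g}(i) gives
$\|\hat g(Z_\beta)e_{m+1}\|\le Cm^\ell$. For $t=z_2$, let $x$ be a unit
eigenvector whose eigenvalue $\lambda$ is within $3\mu$ of $z_2$. Then
$2\mu\le\lambda-\beta\le1$. The first row of $Z_tx=\lambda x$ gives
$|x_1|\le|x_2|$ for large $m$, and the following rows give, by induction,
\[
|x_j|\le|x_{j+1}|\le(2/\mu)|x_j|,\qquad 2\le j\le N .
\]
Hence $|x_{m+1}|\ge(\mu/2)^{N-m}(N+1)^{-1/2}$. By Lemma \ref{g}(ii) and
\eqref{two},
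\[
\kappa(m,N)\ge\frac{|\hat g(\lambda)|\,|x_{m+1}|}{Cm^\ell}
\ge\frac{e^{c_0m}(\mu/2)^{N-m}}{Cm^\ell\sqrt{N+1}} .
\]
This exceeds $e^{dm}$ for large $m$ if $d\,(1+\log(2/\mu))<c_0$.
\end{proof}

\begin{remark}
For $\theta<\pi/3$, the rule $\tau=(m+k)/\cos\theta$ of \cite{Nov} has
$c=1/\cos\theta\in[1,2)$. So Theorem \ref{lower} applies on the whole range
of angles covered by the a-posteriori bounds of that paper. For $\theta>0$
and a tolerance below $e^{-Am}$, part (a) shows that even the exact vanishing
of $dm$ consecutive generalized residuals does not certify convergence.
\end{remark}

\section{Small values of $\tau$}

We turn to $N^*(m)$, where the factor $\kappa$ may depend on $m$ and $\tau$
in any way. The upper bounds come from counting zeros.

\begin{lemma}\label{finite}
Let $N\ge m$. If no function $f-p$ with $p\in\mathcal P$ has more than $N$
zeros in $G$, then $\kappa(m,N)<\infty$.
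\end{lemma}

\begin{proof}
We claim that $\Delta(f-p,S)$ has a positive lower bound over
$p\in\mathcal P$ and sets $S\subset G$ of $N+1$ points. Otherwise, take a
sequence along which it tends to zero and the nodes converge to
$\zeta_0,\dots,\zeta_N$. By \eqref{mono} and Newton's formula on the first
$m$ nodes, the polynomials converge too, and their limit $p$ lies in the
closed set $\mathcal P$. Then $(f-p)[\zeta_0,\dots,\zeta_j]=0$ for all
$j\le N$, so $f-p$ has $N+1$ zeros, a contradiction.

By Lemma \ref{fekete} we can assign to each $p\in\mathcal P$ a monic $Q$ of
degree $N$, with zeros in $G$, such that $|Q|\le C|f-p|$, where $C$ does not
depend on $p$. Interpolation at the zeros of $Q$ gives
\[
f-p=Q_0+Q\phi,\qquad Q_0\in\Pi_{N-1},\qquad
|\phi|\le\max\nolimits_G|f^{(N)}|/N! .
\]
Hence also $|Q_0|\le C'|f-p|$. Let $p$ be the polynomial defining $y_m$. By
\eqref{comp}, each of $\|E_m\|$ and $\|Q_0(Z)v\|+\|Q(Z)v\|$ is bounded by a
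fixed multiple of the other. The second quantity is determined by the data of
$N$ steps.
\end{proof}

\begin{proposition}\label{sym}
If $\theta=0$, then $N^*(m)\le m+1$ for all $m\ge1$ and $\tau>0$.
\end{proposition}

\begin{proof}
Let $p\in\mathcal P$ and $d=\deg\tilde r$, so that $r$ vanishes to order
$n-d$ at $0$. We show that $\tilde w$ has at most $d+2$ positive zeros. Then
$w$ has at most $n+2$ zeros in $[0,1]$, the function $f-p$ has at most
$n+2-k=m+1$, and Lemma \ref{finite} applies.

Suppose that $x_1,\dots,x_{d+3}>0$ are zeros of $\tilde w$, and let $b(t)$ be
the divided difference of $x\mapsto e^{-tx}$ at these nodes. The same divided
difference annihilates $\tilde w$, $x\tilde w$, $\tilde r$ and $x\tilde r$.
By \eqref{wt},
\begin{equation}\label{double}
b^{(m-1)}(\tau)=b^{(m)}(\tau)=0 .
\end{equation}
Each $b^{(j)}$ is a nonzero real solution of $\prod_i(\frac{d}{dt}+x_i)b=0$.
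So it has at most $d+2$ real zeros, and it tends to $0$ at $+\infty$. The
function $b$ has a zero of order $d+2$ at $0$. We apply Rolle's theorem
between consecutive zeros, and between the last zero and $+\infty$. By
induction, each $b^{(j)}$ has $d+2$ zeros in $[0,\infty)$, and the positive
ones are simple. This contradicts \eqref{double}.
\end{proof}

For $\theta>0$ we use a theorem of P\'olya and Szeg\H o
\cite[Part III, Problem 206.2]{PS}: if $P_1,P_2$ are nonzero polynomials and
$\tau>0$, the number of zeros of $P_1(x)e^{-\tau x}+P_2(x)$ in the strip
$|\Im x|\le Y$ is at most
\begin{equation}\label{ps}
\tau Y/\pi+\deg P_1+\deg P_2+1 .
\end{equation}

\begin{theorem}\label{log}
Let $0<\theta<\pi/2$. If $m\to\infty$ and $\tau/m\to0$, then
\[
N^*(m)=(1+o(1))\,\frac{\tan\theta}{\pi}\,m\log\frac m\tau .
\]
\end{theorem}

\begin{proof}
Put $\Lambda=m\log(m/\tau)$ and $X=\Lambda/\tau$. Then $X\to\infty$,
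$m=o(\Lambda)$ and $m\log X=(1+o(1))\Lambda$.

\emph{Upper bound.} Fix $0<\varepsilon<1/2$ and let $x_*=X/(1-2\varepsilon)$.
For large $m$ the function $4^k(Bx)^ne^{\tau-(1-\varepsilon)\tau x}$ of Lemma
\ref{decay} decreases for $x\ge x_*$, and its logarithm at $x_*$ is
\[
\Big(1+o(1)-\frac{1-\varepsilon}{1-2\varepsilon}\Big)\Lambda
\le-\varepsilon\Lambda .
\]
So \eqref{small} holds, and for $p\in\mathcal P$ the function $w$ has at most
$n$ zeros in $G(x_*)$. Its other zeros in $G$ correspond to zeros of
$\tilde w$ with $|\Im x|\le x_*\tan\theta$. By \eqref{ps}, the total number
is at most
\[
\frac{\Lambda\tan\theta}{\pi(1-2\varepsilon)}+2n+m .
\]
We apply Lemma \ref{finite} and let $\varepsilon\to0$.

\emph{Lower bound.} Let $\ell=\max(k,1)$. Put $x_0=1$ if $k\ge1$ and
$x_0=1+m^{-2}$ if $k=0$, and take for $\tilde r$ the Taylor polynomial of
$\tilde u$ of degree $\ell-1$ at $x_0$. Through \eqref{w} and \eqref{wt} it
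corresponds to a real $p\in\Pi_{m-1}$. Since
$\tilde u^{(j)}(x_0)=m^j(1+o(1))$ for fixed $j$, we have
\[
\tilde r(Xs)=\frac{(mXs)^{\ell-1}}{(\ell-1)!}(1+o(1)),\qquad
\Psi_m(s):=\frac1\Lambda\log\frac{\tilde u(Xs)}{\tilde r(Xs)}\to1-s,
\]
locally uniformly in $\Re s>0$. The logarithm is taken real for $s>0$.

Fix $0<t_0<\tan\theta$. Choose $\varepsilon>0$ so that the rectangle
$|\Re s-1|\le\varepsilon$, $|\Im s|\le t_0+\varepsilon$ lies in
$|\arg s|<\theta$, and put $j_0=\lfloor t_0\Lambda/(2\pi)\rfloor$. By
Rouch\'e's theorem, for large $m$ and $|j|\le j_0$ the equation
$\Psi_m(s)=2\pi ij/\Lambda$ has exactly one solution $s_j$ in the rectangle.
The points $\xi_j=1/(Xs_j)$ are distinct zeros of $f-p$, and
$\xi_{-j}=\overline{\xi_j}$. They lie in $\inte G$, because $X\to\infty$
implies $|\arg(Xs_j-1)|<\theta$.

We form a real block diagonal matrix. If $k=0$, its first block is the scalar
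$1/x_0$, which is a further zero of $f-p$. Next comes the scalar $\xi_0$, if
it is needed to make the number of scalar blocks congruent to $m$ modulo $2$.
The remaining blocks are
\[
\begin{pmatrix}\Re\xi_j&-|\Im\xi_j|\\ |\Im\xi_j|&\Re\xi_j\end{pmatrix},
\qquad 1\le j\le j_0 .
\]
This matrix is normal, its spectrum lies in $\inte G$, and its order is
$M\ge2j_0>m$. Let $Z$ be obtained by replacing its zero subdiagonal entries
with a positive number, so small that $F(I-Z^{-1})\subset\inte S_\theta$. The
matrices $Z$ and $H_m$ are block lower triangular and consist of complete
blocks. So their eigenvalues are distinct zeros of $f-p$, and
$y=p(Z)e_1=y_m$. For $k=0$ the first component of $y_m$ is
$e^{-\tau/m^2}\to1$. Thus the pair is admissible and $E_m=0$.

For small $\epsilon\ne0$, the matrix $Z'=Z+\epsilon e_Me_M^T$ gives an
admissible pair with the same data of $M-1$ steps. The zeros of $f-p$ in
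$\inte G$ are isolated and the trace has changed, so some eigenvalue of $Z'$
is not a zero of $f-p$. Since $e_1$ is a cyclic vector,
$E_m'=(f-p)(Z')e_1\ne0$. By \eqref{two}, $N^*(m)\ge M\ge2j_0$. It remains to
let $t_0\to\tan\theta$.
\end{proof}

\begin{remark}\label{rem:k0}
For $k=0$ the condition $\|y_m\|\ge\gamma$ cannot be dropped from Theorem
\ref{log}, nor from Theorem \ref{sat} when $\theta>0$. Take $p$ equal to the
constant $e^{-a}$. The number of solutions $-a+2\pi ij$ of $e^\lambda=e^{-a}$
in $\inte S_\theta$ is unbounded as $a\to\infty$, and the construction above
would give $N^*(m)=\infty$.
\end{remark}

\begin{remark}
Some estimators also use products with $L$, which are not part of the Arnoldi
data. For $\theta>0$, knowing $Lv,\dots,L^sv$ does not remove the
obstruction. Let $Z$ be one of the matrices with $E_m=0$ from Theorem
\ref{lower}(a) or Theorem \ref{log}, let $M$ be its order, and assume
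$N\ge m$ and $N+s<M$. Take a real unit vector $q$ orthogonal to $Z^jv$ for
$-s\le j<N$. Then $Z+\epsilon qq^T$ has the same data of $N$ steps and the
same vectors $Lv,\dots,L^sv$. For small $\epsilon\ne0$ it is admissible, and
its error is nonzero by the trace argument above.
\end{remark}

\section{Conclusions}

Guaranteed bounds such as those of \cite{Nov} are available as soon as the
iterate is computed, but no bound based on the same data can be sharp on all
sectorial problems. For admissible problems with $\tau/m\to c\in(0,2)$, an
estimate within a factor independent of $m$ needs a number of extra steps
proportional to $m$. At a cost of this order, the difference of two iterates
is already asymptotically exact. When $\tau/m\to0$, any positive angle raises
the number of steps needed for a mesh-independent two-sided estimate from at
most $m+1$ to $(1+o(1))\frac{\tan\theta}{\pi}m\log(m/\tau)$.

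These are worst-case statements. The examples are constructed matrices, and
they do not contradict the good behavior of simple estimators on particular
discretizations. We have not optimized the constants in Theorems \ref{sat}
and \ref{lower}, and we do not know whether a linear delay is necessary when
$c\ge2$.

\begin{thebibliography}{99}

\bibitem{And} J.-E. Andersson, \emph{Approximation of $e^{-x}$ by rational
functions with concentrated negative poles}, J. Approx. Theory 32 (1981),
pp. 85--95.

\bibitem{BW} R. E. Bank, A. Weiser, \emph{Some a posteriori error estimators
for elliptic partial differential equations}, Math. Comp. 44 (1985),
pp. 283--301.

\bibitem{Survey} \emph{Computing the action of matrix functions},
arXiv:2612.30958 (2026).

\bibitem{CP} M. Crouzeix, C. Palencia, \emph{The numerical range is a
$(1+\sqrt2)$-spectral set}, SIAM J. Matrix Anal. Appl. 38 (2017),
pp. 649--655.

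\bibitem{DM} J. Duintjer Tebbens, G. Meurant, \emph{Any Ritz value behavior
is possible for Arnoldi and for GMRES}, SIAM J. Matrix Anal. Appl. 33 (2012),
pp. 958--978.

\bibitem{EH} J. van den Eshof, M. Hochbruck, \emph{Preconditioning Lanczos
approximations to the matrix exponential}, SIAM J. Sci. Comput. 27 (2006),
pp. 1438--1457.

\bibitem{FS} A. Frommer, M. Schweitzer, \emph{Error bounds and estimates for
Krylov subspace approximations of Stieltjes matrix functions}, BIT 56 (2016),
pp. 865--892.

\bibitem{GPS} A. Greenbaum, V. Pt\'ak, Z. Strako\v s, \emph{Any nonincreasing
convergence curve is possible for GMRES}, SIAM J. Matrix Anal. Appl. 17
(1996), pp. 465--469.

\bibitem{HLS} M. Hochbruck, C. Lubich, H. Selhofer, \emph{Exponential
integrators for large systems of differential equations}, SIAM J. Sci.
Comput. 19 (1998), pp. 1552--1574.

\bibitem{JAK} T. Jawecki, W. Auzinger, O. Koch, \emph{Computable upper error
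bounds for Krylov approximations to matrix exponentials and associated
$\varphi$-functions}, arXiv:1809.03369 (2018).

\bibitem{JL} Z. Jia, H. Lv, \emph{A posteriori error estimates of Krylov
subspace approximations to matrix functions}, arXiv:1307.7219 (2013).

\bibitem{Mor} I. Moret, \emph{On RD-rational Krylov approximations to the
core-functions of exponential integrators}, Numer. Linear Algebra Appl. 14
(2007), pp. 445--457.

\bibitem{MN} I. Moret, P. Novati, \emph{RD-rational approximations of the
matrix exponential}, BIT 44 (2004), pp. 595--615.

\bibitem{Nov} P. Novati, \emph{Using the RD rational Arnoldi method for
exponential integrators}, arXiv:1108.1485 (2011).

\bibitem{PS} G. P\'olya, G. Szeg\H o, \emph{Problems and Theorems in
Analysis I}, Springer, Berlin, 1972.

\bibitem{Saad} Y. Saad, \emph{Analysis of some Krylov subspace approximations
to the matrix exponential operator}, SIAM J. Numer. Anal. 29 (1992),
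pp. 209--228.

\bibitem{ST} E. B. Saff, V. Totik, \emph{Logarithmic Potentials with External
Fields}, Springer, Berlin, 1997.

\bibitem{Sim} I. Simunec, \emph{Error bounds for the approximation of matrix
functions with rational Krylov methods}, arXiv:2311.02701 (2023).

\bibitem{XZ} F. Xue, T. Zhang, \emph{Convergence of repeated-pole rational
approximation of the exponential on infinite sectors}, arXiv:2610.09251
(2026).

\end{thebibliography}
\end{document}
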